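\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hil}{\mathcal{H}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{A Short Proof of the Finite Sample Bound\\ for the Uniform Kernel Prober}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Uniform Kernel Prober (UKP) of Mukherjee and Sriperumbudur compares two representations through their kernel ridge regression predictions. Their main theorem is a dimension-free $O(n^{-1/2})$ bound on the error of the plug-in estimator of the squared distance. We give a shorter proof, with smaller constants. The squared distance equals $\Tr N^2$, where $N$ solves one linear equation. Subtracting two copies of this equation controls both the effect of one observation and the bias, and one application of McDiarmid's inequality finishes the proof. A few more lines remove the term of order $\lambda^{-3}$ from the bound, where $\lambda$ is the ridge parameter. The original statement needs one correction: it holds for the trace formula that the original proof works with, and is false for the supremum that is identified there with this formula.
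\end{abstract}

\section{Introduction}

Trained models are often compared through the features they learn \citep{kornblith,gulp,harvey}. A distance between feature maps usually depends on the input distribution, so it has to be estimated from a sample. Error bounds are available for shape distances \citep{pospisil}, for the centered kernel distance \citep{xiong}, and for the GULP distance, which is built from linear ridge regression \citep{gulp}.

\citet{ukp} extended GULP to kernel ridge regression and called the result UKP. Their main result, Theorem~2 of that paper, concerns the distance $d$ and its plug-in estimator $\hat d$ from $n$ observations. For a kernel bounded by $\kappa$ and any ridge parameter $\lambda>0$, it states that, with probability at least $1-\delta$,
\begin{equation}\label{eq:original}
|\hat d^2-d^2|\le
\frac{8\kappa^3}{\lambda^3}\left[\frac{2\log(6/\delta)}{n}+\sqrt{\frac{2\log(6/\delta)}{n}}\right]
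+\frac{4\kappa^2}{\lambda^2}\left[\frac2n+\sqrt{\frac{2\log(6/\delta)}{n}}\right].
\end{equation}
That paper introduces $d$ as a supremum over regression tasks, and then works with a trace formula for it. The two quantities are different in general, and \eqref{eq:original} is false for the supremum (Proposition~\ref{prop:example}). Here $d$ is the quantity given by the trace formula, which is the one treated in the original proof of \eqref{eq:original}.

This note proves \eqref{eq:original} by an argument with the following features.
\begin{enumerate}
\item It rests on one linear identity and one use of McDiarmid's inequality. It needs no concentration inequality for operators, no auxiliary statistic and no union bound.
\item It covers all $n$, $\lambda$ and $\delta$ under the original hypotheses, and improves on \eqref{eq:original} term by term. No result of \citet{ukp} is assumed.
\item It shows that the bias of $\hat d^2$ is $O(1/n)$. A short supplement shows that the first summand of \eqref{eq:original} can be deleted.
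\end{enumerate}

Section~\ref{sec:setup} fixes the definitions, and Section~\ref{sec:properties} writes $d^2$ as a single trace. Section~\ref{sec:estimation} recalls the estimator, discusses earlier arguments and states the bounds. All proofs are in Appendix~\ref{app:proofs}. The proof of \eqref{eq:original} consists of Sections~\ref{app:lemma} and~\ref{app:main} alone.

\section{Problem setup}\label{sec:setup}

Let $X\in\R^p$ have law $P_X$, and let $\phi:\R^p\to\R^k$ and $\psi:\R^p\to\R^l$ be measurable. Let $K$ be a continuous, symmetric, positive definite kernel on each Euclidean space, bounded by $\kappa$. The kernels $K_\phi(x,y)=K(\phi(x),\phi(y))$ and $K_\psi(x,y)=K(\psi(x),\psi(y))$ have separable reproducing kernel Hilbert spaces $\Hil_\phi$ and $\Hil_\psi$. Fix $\lambda>0$ and put
\[
r=\kappa/\lambda .
\]
For operators, $\norm{\cdot}$, $\norm{\cdot}_2$ and $\norm{\cdot}_1$ denote the operator, Hilbert--Schmidt and trace norms, and $\ip{A,B}_2=\Tr(A^*B)$. Recall that $|\Tr(AB)|$ is at most $\norm{A}_1\norm{B}$ and at most $\norm{A}_2\norm{B}_2$. We write $a\otimes b$ for the operator $f\mapsto\ip{b,f}a$.

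For a regression function $\eta\in L^2=L^2(P_X)$, the two population ridge predictors are
\[
\alpha_\lambda=\argmin_{\alpha\in\Hil_\phi}\ \norm{\eta-\alpha}_{L^2}^2+\lambda\norm{\alpha}_{\Hil_\phi}^2,
\qquad
\beta_\lambda=\argmin_{\beta\in\Hil_\psi}\ \norm{\eta-\beta}_{L^2}^2+\lambda\norm{\beta}_{\Hil_\psi}^2 .
\]
They define linear operators $G_\phi\eta=\alpha_\lambda$ and $G_\psi\eta=\beta_\lambda$ on $L^2$.

\begin{definition}
The UKP distance and its worst-case variant are
\[
d=\norm{G_\phi-G_\psi}_2,\qquad
d_{\sup}=\norm{G_\phi-G_\psi}=\sup_{\norm{\eta}_{L^2}\le1}\norm{\alpha_\lambda-\beta_\lambda}_{L^2}.
\]
\end{definition}

Each is a norm of $G_\phi-G_\psi$, so each satisfies the pseudometric axioms \citep[cf.][Theorem~1]{ukp}.

\section{Properties of \texorpdfstring{$d$}{d}}\label{sec:properties}

We treat both representations in the single space $\Hil=\Hil_\phi\oplus\Hil_\psi$. Let $J(f,g)=(f,-g)$, and set
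\begin{gather*}
u_x=\lambda^{-1/2}(K_\phi(\cdot,x),0),\qquad
v_x=\lambda^{-1/2}(0,K_\psi(\cdot,x)),\qquad z_x=u_x+v_x,\\
S_x=z_x\otimes z_x,\qquad D_x=u_x\otimes u_x+v_x\otimes v_x .
\end{gather*}
Define
\[
S=\E S_X,\qquad D=\E D_X,\qquad R=(I+D)^{-1},\qquad N=RJS .
\]
The operators $D$ and $R$ are block diagonal, so they commute with $J$. The vectors $u_x$ and $v_x$ are orthogonal and have squared norms at most $r$. Hence
\begin{equation}\label{eq:basic}
0\preceq S_x\preceq 2rI,\quad 0\preceq D_x\preceq rI,\quad \norm{D_x}_2^2\le2r^2,\quad
\norm{R}\le1,\quad \norm{N}_1\le\Tr S\le2r .
\end{equation}
The four blocks of $\lambda S$ are the usual uncentered covariance and cross-covariance operators $\Sigma_\phi,\Sigma_{\phi\psi},\Sigma_{\psi\phi},\Sigma_\psi$. Write $\Sigma^{-\lambda}=(\Sigma+\lambda I)^{-1}$.

\begin{lemma}\label{lem:trace}
For every input distribution,
\begin{equation}\label{eq:trace}
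d^2=\Tr N^2=\Tr\big[(\Sigma_\phi^{-\lambda}\Sigma_\phi)^2\big]+\Tr\big[(\Sigma_\psi^{-\lambda}\Sigma_\psi)^2\big]
-2\Tr\big[\Sigma_\phi^{-\lambda}\Sigma_{\phi\psi}\Sigma_\psi^{-\lambda}\Sigma_{\psi\phi}\big].
\end{equation}
\end{lemma}

See Section~\ref{app:lemma} for the proof. The right side of \eqref{eq:trace} is the formula in Proposition~1 of \citet{ukp}, whereas their Definition~1 is $d_{\sup}$. The proof of their Lemma~1 passes from one to the other by moving the supremum over $\eta$ inside an expectation. That step gives only $d_{\sup}\le d$.

\section{Statistical estimation of \texorpdfstring{$d$}{d}}\label{sec:estimation}

Let $X_1,\dots,X_n$ be independent with law $P_X$. A hat on a symbol means that $P_X$ is replaced by the empirical distribution. In particular, $\hat d^2=\Tr\hat N^2$ is the right side of \eqref{eq:trace} with empirical covariance operators. Thus $\hat d$ is exactly the estimator of \citet[Equation~(3)]{ukp}.

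\subsection{Relation to other arguments}

The closest earlier proofs are those of \citet[Theorem~3]{gulp} and \citet[Theorem~2]{ukp}. The first concerns the linear kernel. It approximates the two regularized inverses in operator norm and then applies McDiarmid's inequality, obtaining a bound of order $\lambda^{-3}\sqrt{\log((k+l)/\delta)/n}$. The second rewrites $\hat d^2$ as a double sum and compares it with an auxiliary V-statistic that uses the population inverses. It applies Bernstein's inequality in Hilbert space to each covariance operator, bounds the bias of the V-statistic, applies McDiarmid's inequality to that statistic, and combines the three events. The proof below applies McDiarmid's inequality to $\hat d^2$ itself. Its only other probabilistic input is the formula for the variance of an average.

The ingredients have precedents. Pairing a joint covariance with its regularized block diagonal is standard in kernel canonical correlation analysis \citep{bach}. The identity \eqref{eq:key} and the residual bound \eqref{eq:residual} are operator-valued forms of steps in the analysis of ridge regression by \citet{smale}. Second-order expansions of a regularized inverse appear in \citet{lin}, and combining the stability of a regularized solution with McDiarmid's inequality is the method of \citet{bousquet}. \citet{harvey} interpret the empirical GULP distance as a Frobenius norm, that is, as an average over tasks. What this note adds is the observation that, once $d^2$ is written as $\Tr N^2$, these devices apply to the one operator $N$ and give the whole theorem.

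\subsection{Finite sample convergence rate of \texorpdfstring{$\hat d$}{the estimator}}

\begin{theorem}\label{thm:main}
For all $n\ge1$, $\lambda>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
|\hat d^2-d^2|\le(4r^2+4r^3)\sqrt{\frac{2\log(2/\delta)}{n}}+\frac{4r^2+12r^3}{n}.
\]
\end{theorem}

Section~\ref{app:main} contains the proof. The right side of \eqref{eq:original} equals
\[
(4r^2+8r^3)\sqrt{\frac{2\log(6/\delta)}{n}}+\frac{8r^2+16r^3\log(6/\delta)}{n},
\]
which is larger term by term. Since there is nothing to prove for $\delta\ge1$, Theorem~\ref{thm:main} implies \eqref{eq:original}.

The next two results are supplements. The first, proved in Section~\ref{app:sharp}, shows that the second summand of \eqref{eq:original} already suffices.

\begin{proposition}\label{prop:sharp}
The bound in Theorem~\ref{thm:main} can be replaced by
$4r^2\sqrt{2\log(2/\delta)/n}+7r^2/n$.
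\end{proposition}

The second, proved in Section~\ref{app:example}, shows that $d_{\sup}$ needs its own estimator, which then converges at the same rate in $n$.

\begin{proposition}\label{prop:example}
\textup{(a)} With $d_{\sup}$ in place of $d$, and $\hat d$ unchanged, \eqref{eq:original} is false, even for a Gaussian kernel.

\textup{(b)} For $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
|\hat d_{\sup}^2-d_{\sup}^2|\le(4r^2+8r^3)\,\frac{2+\sqrt{2\log(2/\delta)}}{\sqrt n}.
\]
\end{proposition}

\section{Conclusion and future work}

The squared UKP distance is a quadratic function of the solution of $(I+D)N=JS$, and its finite sample bound follows from perturbing this equation. We do not claim that the factor $\lambda^{-2}$ in Proposition~\ref{prop:sharp} is optimal as $\lambda\to0$. Bounds that adapt to the spectra of the covariance operators, and bounds for unbounded kernels, are natural next steps.

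\begin{thebibliography}{99}

\bibitem[Bach and Jordan(2002)]{bach}
F.~R. Bach and M.~I. Jordan. Kernel independent component analysis. \emph{Journal of Machine Learning Research}, 3:1--48, 2002.

\bibitem[Boix-Adser\`a et~al.(2022)]{gulp}
E.~Boix-Adser\`a, H.~Lawrence, G.~Stepaniants, and P.~Rigollet. GULP: a prediction-based metric between representations. In \emph{Advances in Neural Information Processing Systems}, 2022. arXiv:2210.06545.

\bibitem[Bousquet and Elisseeff(2002)]{bousquet}
O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{Journal of Machine Learning Research}, 2:499--526, 2002.

\bibitem[Harvey et~al.(2024)]{harvey}
S.~E. Harvey, D.~Lipshutz, and A.~H. Williams. What representational similarity measures imply about decodable information. arXiv:2411.08197, 2024.

\bibitem[Kornblith et~al.(2019)]{kornblith}
S.~Kornblith, M.~Norouzi, H.~Lee, and G.~Hinton. Similarity of neural network representations revisited. In \emph{International Conference on Machine Learning}, 2019. arXiv:1905.00414.

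\bibitem[Lin et~al.(2017)]{lin}
S.-B. Lin, X.~Guo, and D.-X. Zhou. Distributed learning with regularized least squares. \emph{Journal of Machine Learning Research}, 18, 2017. arXiv:1608.03339.

\bibitem[McDiarmid(1989)]{mcdiarmid}
C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.

\bibitem[Mukherjee and Sriperumbudur(2025)]{ukp}
S.~Mukherjee and B.~K. Sriperumbudur. Uniform Kernel Prober. arXiv:2502.07369, February 2025.

\bibitem[Pospisil et~al.(2023)]{pospisil}
D.~A. Pospisil, B.~W. Larsen, S.~E. Harvey, and A.~H. Williams. Estimating shape distances on neural representations with limited samples. arXiv:2310.05742, 2023.

\bibitem[Smale and Zhou(2007)]{smale}
S.~Smale and D.-X. Zhou. Learning theory estimates via integral operators and their approximations. \emph{Constructive Approximation}, 26:153--172, 2007.

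\bibitem[Xiong et~al.(2026)]{xiong}
S.~Xiong, S.~E. Harvey, J.~Zavatone-Veth, and A.~H. Williams. Centered kernel distance: dimension-free error bounds for comparing neural representations. arXiv:2611.33447, 2026.

\end{thebibliography}

\appendix

\section{Proofs}\label{app:proofs}

We use the inequality of \citet{mcdiarmid} in the following form. Let $F$ be a measurable real function of $n$ independent variables that changes by at most $c/n$ when any one variable is changed. Then, with probability at least $1-\delta$,
\begin{equation}\label{eq:mcd}
|F-\E F|\le\frac c2\sqrt{\frac{2\log(2/\delta)}{n}}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:trace}}\label{app:lemma}

\begin{proof}
Define $Z:\Hil\to L^2$ by $(Zf)(x)=\ip{z_x,f}$, so that $Z^*Z=S$. Let $\Pi$ be the projection of $\Hil$ onto $\Hil_\phi$. Then $\alpha_\lambda=Zf$, where $f$ minimizes $\norm{\eta-Zf}_{L^2}^2+\norm{f}^2$ over $\Hil_\phi$. The normal equation is $f=\Pi Z^*(\eta-Zf)$, that is, $(I+D)f=\Pi Z^*\eta$. Hence $G_\phi=ZR\Pi Z^*$, and likewise $G_\psi=ZR(I-\Pi)Z^*$. Their difference is the self-adjoint operator $ZRJZ^*$, so $d^2=\Tr[(ZRJZ^*)^2]=\Tr N^2$. The second equality in \eqref{eq:trace} follows by squaring
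\[
N=\begin{pmatrix}
\Sigma_\phi^{-\lambda}\Sigma_\phi&\Sigma_\phi^{-\lambda}\Sigma_{\phi\psi}\\
-\Sigma_\psi^{-\lambda}\Sigma_{\psi\phi}&-\Sigma_\psi^{-\lambda}\Sigma_\psi
\end{pmatrix}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Let $(S,D,N)$ and $(S',D',N')$ come from any two input distributions. Subtracting $(I+D)N=JS$ from $(I+D')N'=JS'$ gives
\begin{equation}\label{eq:key}
(I+D')(N'-N)=J(S'-S)-(D'-D)N .
\end{equation}

\emph{Changing one observation.} Take the empirical distributions of two samples that differ in one point. Two operators between $0$ and $aI$ differ by at most $a$ in norm, so \eqref{eq:basic} gives $\norm{S'-S}\le2r/n$ and $\norm{D'-D}\le r/n$. By \eqref{eq:key},
\begin{equation}\label{eq:differences}
|\Tr N'^2-\Tr N^2|\le\norm{N'+N}_1\norm{N'-N}\le4r\cdot\frac{2r+2r^2}{n}.
\end{equation}

\emph{Bias.} Now take $P_X$ and the empirical distribution, and put $\Delta=\hat N-N$. Then \eqref{eq:key} reads $(I+\hat D)\Delta=\Xi$, where $\Xi=\frac1n\sum_{i=1}^n(\xi_{X_i}-\E\xi_X)$ and
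\[
\xi_x=JS_x-D_xN=u_x\otimes(z_x-N^*u_x)-v_x\otimes(z_x+N^*v_x).
\]
Since $u_x\perp v_x$,
\begin{equation}\label{eq:residual}
\begin{aligned}
\E\norm{\xi_X}_2^2&\le r\,\E\big[\norm{z_X-N^*u_X}^2+\norm{z_X+N^*v_X}^2\big]\\
&=r\big[2\Tr S-2\ip{N,JS}_2+\ip{N,DN}_2\big]\le4r^2,
\end{aligned}
\end{equation}
where the last step uses $JS=(I+D)N$ and $D\succeq0$. The formula for the variance of an average now gives
\[
\E\norm{\Delta}_2^2\le\E\norm{\Xi}_2^2\le4r^2/n,\qquad \E\norm{\hat D-D}_2^2\le2r^2/n .
\]
As $\Delta=R\Xi-R(\hat D-D)\Delta$, we have
\[
\hat d^2-d^2=\Tr\Delta^2+2\Tr(N\Delta)=\Tr\Delta^2+2\Tr(NR\Xi)-2\Tr\big(NR(\hat D-D)\Delta\big).
\]
The term containing $\Xi$ has mean zero. By Cauchy--Schwarz, $2\sqrt8\le6$ and $\norm{NR}\le2r$,
\begin{equation}\label{eq:bias}
|\E\hat d^2-d^2|\le\big(4+6\norm{NR}\big)\frac{r^2}{n}\le\frac{4r^2+12r^3}{n}.
\end{equation}

By \eqref{eq:differences}, inequality \eqref{eq:mcd} applies to $F=\hat d^2$ with $c=8r^2+8r^3$. Adding \eqref{eq:bias} proves the theorem.
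\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

\begin{proof}
For any input distribution, $NR=JB$ with $B=RSR$. Since $2D-S=JSJ\succeq0$, we have $0\preceq B\preceq2RDR$, and therefore
\[
\norm{B}\le\max_{0\le s\le r}\frac{2s}{(1+s)^2}\le\min\Big\{\frac12,\frac{2r}{1+r}\Big\}.
\]
The first inequality in \eqref{eq:bias} thus bounds the bias by $7r^2/n$.

Next, replace one sample point $x$ by $y$. Identity \eqref{eq:key}, with the two distributions interchanged, gives
\[
\Tr\big(N(N'-N)\big)=\frac{\ip{z_y,JBJz_y}-\ip{z_x,JBJz_x}}{n}-\Tr\big(JB(D'-D)N'\big).
\]
Both inner products lie in $[0,2r\norm{B}]$, so the absolute value of this expression is at most $\norm{B}(2r+2r^2)/n\le4r^2/n$. By symmetry, the same bound holds for $\Tr(N'(N'-N))$. The sum of these two traces is $\Tr N'^2-\Tr N^2$, so \eqref{eq:mcd} applies with $c=8r^2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:example}}\label{app:example}

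\begin{proof}
(a) Let $X$ be uniform on $\{0,1\}$, and take $\phi(x)=x$, $\psi(x)=0$, $K(a,b)=2^{-\norm{a-b}^2}$ and $\lambda=1$. Applying $Z$ to the normal equation in Section~\ref{app:lemma} gives $G_\phi=(I+T_\phi)^{-1}T_\phi$, where $T_\phi=Z\Pi Z^*$ is the integral operator with kernel $K_\phi$. The same holds for $\psi$. In the orthonormal basis $1,\,2x-1$ of $L^2$,
\[
T_\phi=\operatorname{diag}(\tfrac34,\tfrac14),\qquad
T_\psi=\operatorname{diag}(1,0),\qquad
G_\phi-G_\psi=\operatorname{diag}(-\tfrac1{14},\tfrac15).
\]
Thus $d^2-d_{\sup}^2=1/196$. By Theorem~\ref{thm:main}, $\hat d^2-d_{\sup}^2\to1/196$ in probability, while the right side of \eqref{eq:original} tends to zero for each fixed $\delta\in(0,1)$.

(b) Put $M=RJ$, a self-adjoint contraction. The polar decomposition of $Z$ gives $d_{\sup}=\norm{ZMZ^*}=\norm{S^{1/2}MS^{1/2}}$. For operators $A,C$ between $0$ and $2rI$, the quantity
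\[
\norm{A^{1/2}MC^{1/2}}^2=\norm{A^{1/2}MCMA^{1/2}}
\]
is symmetric in $A,C$ and is $2r$-Lipschitz in $C$. Replacing both copies of $S$ by $\hat S$ therefore changes $d_{\sup}^2$ by at most $4r\norm{\hat S-S}$. Replacing $M$ by $\hat M$ then changes it by at most $8r^2\norm{\hat M-M}$. The resolvent identity and $D=(S+JSJ)/2$ give $\norm{\hat M-M}\le\norm{\hat D-D}\le\norm{\hat S-S}$. Hence
\[
|\hat d_{\sup}^2-d_{\sup}^2|\le(4r+8r^2)\norm{\hat S-S}.
\]
Finally, $\E\norm{\hat S-S}\le(\E\norm{\hat S-S}_2^2)^{1/2}\le2r/\sqrt n$, and \eqref{eq:mcd} applies to $F=\norm{\hat S-S}$ with $c=2r$.
\end{proof}

\end{document}
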